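# Efficient Estimation under Infinite-Dimensional Priors, and the Efficiency of AIC in Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a regular parametric model there is essentially one efficient estimator, and it can be beaten only on a null set of parameters. We prove a counterpart for parameters in $\ell^2$. The model must allow one linear functional, chosen after seeing the data, to be estimated from further data at the parametric rate, up to a linearization error. The prior is arbitrary, provided that under it the whole parameter cannot be estimated at that rate. There is then an estimator such that, in probability and to first order, the squared error of any competitor equals the squared error of this estimator plus the squared distance between the two. This holds along a fixed set of sample sizes of logarithmic density one, and an example shows that exceptional sample sizes cannot be avoided. In bounded density estimation and regression, the posterior mean is such an estimator.

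We then compute the efficient prediction error for Gaussian autoregressions of infinite order, with known innovation variance and zero initial values. The coefficients have independent Gaussian priors, conditioned on stability, whose variances decrease regularly with exponent $\gamma\in(1,\infty]$. AIC is efficient among all estimators if and only if $\gamma=\infty$. For finite $\gamma$ we find the exact efficiency of AIC and of the best convex model average. Both are below one, and both can be arbitrarily small. A ridge estimator tuned by two information criteria is efficient for every finite $\gamma$.

## 1. Introduction

He and Ploberger, in *Optimal Estimation when the Parameter Space is of Infinite Dimension*, ask for a nonparametric version of the theory of Hájek and Le Cam. Such a theory should single out one estimator as the best. They obtain one by showing that the posterior is asymptotically normal, for which they take a Gaussian prior with standard deviations of order $o(k^{-8})$. They leave three questions open. Can the restrictions on the prior be relaxed? Is the sieve estimator chosen by AIC optimal beyond the regression model with exponentially decreasing variances of He and Ploberger (2016)? What can be done when the hyperparameters are unknown?

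We answer the first question in a general class of models, and the other two for autoregressions. Our main result is that a best estimator exists whether or not the posterior is normal. The infinite dimension of the parameter is what produces it.

The existing optimality results are of three kinds.

- **Minimax bounds.** Pinsker (1980) found exact minimax constants; see Efromovich (1998) for spectral densities. Brown, Low and Zhao (1997) showed that nonparametric minimax bounds can be beaten at every fixed parameter, so these bounds do not play the role of the information bound.
- **Bounds outside a null set.** Le Cam (1953) treats finite dimension. Rissanen (1986), Barron and Hengartner (1998) and Ploberger and Phillips (2003) work with losses accumulated over time. For Gaussian priors in the Gaussian sequence model, the error of the posterior mean is described in detail by Cox (1993) and Freedman (1999).
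- **Optimality within a class.** Shibata (1980) and Ing and Wei (2005) compare AIC with other rules for choosing an order. Hansen (2007) compares model averages with one another. Peng and Yang (2022) show, for nested regressions, that averaging improves on selection when the coefficients decay slowly but not when they decay fast; see also Cui and Yang (2026).

We compare with all estimators, at a single sample size, with the exact constant. To our knowledge this has not been done for general priors, and the constants for autoregressions are new.

Let $\Theta$ be a Borel subset of $\ell^2$. The data at time $n$ generate a $\sigma$-algebra $\mathfrak F_n$, increasing in $n$. Their law $P_\theta$ depends measurably on $\theta$. Three examples will be used.

- **Density estimation.** The observations are i.i.d. with density $1+\sum\theta_k\varphi_k\le\kappa$ with respect to a probability measure, for which $1,\varphi_1,\varphi_2,\dots$ are orthonormal.

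- **Regression.** The pairs $(x_t,y_t)$ are i.i.d., with $E(y_t\mid x_t)=\sum\theta_k\varphi_k(x_t)$ and $E(y_t^2\mid x_t)\le\kappa$. The $\varphi_k$ are orthonormal for the fixed law of $x_t$.

- **Autoregression.** We observe
$$y_t=\sum_{k\ge1}\theta_ky_{t-k}+u_t,\qquad t=1,\dots,n,\tag{1}$$
where the $u_t$ are independent standard normal and $y_t=0$ for $t\le0$. Put $a(z)=1-\sum\theta_kz^k$. For Section 2 we fix $\delta,M>0$ and take
$$\Theta=\Big\{\theta:\ \sum k^{1+\delta}\theta_k^2\le M,\ \ |a(z)|\ge1/M\text{ for }|z|\le1\Big\}.\tag{2}$$
Section 3 allows rougher parameters.

The first two examples involve no smoothness assumption.

## 2. Main Theorems

Let $\Pi$ be a prior on $\Theta$. The symbols $P$, $E$ and $o_P$ refer to the joint law of the parameter and the data. An estimator is a sequence of $\mathfrak F_n$-measurable elements of $\ell^2$. We call $\hat\theta_n$ **efficient along** a set $\mathcal N$ of integers if, for every estimator $T_n$ and every $\varepsilon>0$,
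$$P\big(\|T_n-\theta\|\le(1-\varepsilon)\|\hat\theta_n-\theta\|\big)\to0\qquad(n\to\infty,\ n\in\mathcal N).$$
This compares realized errors, and it asks more than the parametric theory delivers. In finite dimension, adding a fixed vector of length $n^{-1/2}$ to the maximum likelihood estimator reduces its error by a constant factor with nonvanishing probability.

We need one assumption on the model and one on the prior. For $\eta\in(0,1)$ write $m(n)=\lceil(1+\eta)n\rceil$.

**(A)** For each $\eta$ there are $C_\eta<\infty$ and $\varepsilon_n\downarrow0$ such that the following holds for all large $n$. If $b,h\in\ell^2$ are $\mathfrak F_n$-measurable and $\|h\|=1$, then some $\mathfrak F_{m(n)}$-measurable $S$ satisfies
$$\sup_{\theta\in\Theta}E_\theta\,\frac{(S-\langle h,\theta\rangle)^2}{n^{-1}+\varepsilon_n\|b-\theta\|^2}\le C_\eta .$$

One should think of $S$ as a Newton step from the preliminary estimate $b$, computed from the new observations.

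Condition (A) holds with $\varepsilon_n=0$ if the observations $Z_t$ are i.i.d. and there is a measurable $\psi$ with
$$E_\theta\psi(h,Z_t)=\langle h,\theta\rangle,\qquad E_\theta\psi(h,Z_t)^2\le\kappa\|h\|^2\qquad(h\in\ell^2,\ \theta\in\Theta).\tag{3}$$
Indeed, we can average $\psi(h,Z_t)$ over $n<t\le m(n)$. For densities take $\psi=\sum h_k\varphi_k(Z_t)$, and for regression take $\psi=y_t\sum h_k\varphi_k(x_t)$. The Appendix verifies (A) for the autoregression (1), (2).

**(B)** For every estimator, $\sqrt n\,\|T_n-\theta\|\to\infty$ in $P$-probability.

This is what we mean by an infinite-dimensional prior. Suppose, for example, that for every $d$ some $d$ coordinates have a Lebesgue density given the others. Suppose also that the corresponding submodels are locally asymptotically normal, with information matrices bounded by $\lambda I$ for a fixed $\lambda$. The parametric lower bound (van der Vaart (1998), Chapter 8), averaged over the prior, gives
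$$\limsup_nP(\sqrt n\|T_n-\theta\|\le x)\le P(\chi^2_d\le\lambda x^2)$$
for every $d$. Hence (B) holds.

A **weighting** is a measurable family $Q(\theta)$ of positive operators, each bounded with bounded inverse, whose range is separable in operator norm. We write $\|x\|_Q^2=\langle x,Q(\theta)x\rangle$. A set $\mathcal N$ has logarithmic density one if $\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$.

**Theorem 1.** *Assume (A) and (B). There are an estimator $\hat\theta_n$ and a nonrandom set $\mathcal N$ of logarithmic density one such that, for every estimator $T_n$ and every weighting $Q$,*
$$\|T_n-\theta\|_Q^2=(1+o_P(1))\big(\|\hat\theta_n-\theta\|_Q^2+\|T_n-\hat\theta_n\|_Q^2\big)\tag{4}$$
*as $n\to\infty$ in $\mathcal N$. Consequently:*

1. *$\hat\theta_n$ is efficient along $\mathcal N$. Another estimator $T_n$ is efficient along $\mathcal N$ if and only if $\|T_n-\hat\theta_n\|=o_P(\|\hat\theta_n-\theta\|)$ along $\mathcal N$.*
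2. *For every bounded, continuous, nondecreasing $f$ on $[0,\infty)$ and all constants $s_n>0$,*
$$\liminf_{n\in\mathcal N}\big[Ef(s_n\|T_n-\theta\|_Q^2)-Ef(s_n\|\hat\theta_n-\theta\|_Q^2)\big]\ge0 .$$
3. *For every $T_n$ and $\varepsilon>0$, the set of $\theta$ with $\liminf_nP_\theta(\|T_n-\theta\|\le(1-\varepsilon)\|\hat\theta_n-\theta\|)>0$ is $\Pi$-null.*
4. *The same $\hat\theta_n$ and $\mathcal N$ serve every prior absolutely continuous with respect to $\Pi$. They can be chosen to serve any given countable family of priors satisfying (B).*

Equation (4) takes the place of the convolution theorem: every error is the efficient error plus an orthogonal term. Statement 3 corresponds to Le Cam's theorem on superefficiency. Statement 4 says that the prior matters only through its null sets, as Lebesgue measure does in finite dimension.

The proof shows that if some data-dependent direction carries a fixed share of the error, then slightly more data remove that share. This cannot happen often. The idea that a little extra information removes the large directions of a posterior underlies the pinning lemma of Montanari (2008) and the decompositions of Eldan (2020). We apply it to the logarithm of the loss, which lets the rate of convergence be unknown and depend on $\theta$.

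**Proof.** Neither (B) nor (4) changes if $\Pi$ is replaced by an equivalent prior. We may therefore assume $E\log(1+\|\theta\|^2)<\infty$. Put
$$U_n=\inf_TE\log(n^{-1}+\|T-\theta\|^2),$$
where $T$ is $\mathfrak F_n$-measurable. Then $U_n$ is finite and nonincreasing, and $U_n\ge-\log n$. Let $\hat\theta_n$ attain the infimum to within $1/n$.

For an arbitrary estimator $b_n$, define
$$\Lambda_n=n^{-1}+\|b_n-\theta\|^2,\qquad\delta_n=E\log\Lambda_n-U_n,\qquad G_n=\sup_hE\,\frac{\langle h,b_n-\theta\rangle^2}{\Lambda_n}.$$
The supremum is over $\mathfrak F_n$-measurable unit vectors. We claim that for each fixed $\eta$,
$$G_n\le\delta_n+U_n-U_{m(n)}+o(1).\tag{5}$$

Choose $h$ within $1/n$ of the supremum, and take $S$ from (A). Let $T=b_n+(S-\langle h,b_n\rangle)h$, and put
$$x=\langle h,b_n-\theta\rangle^2/\Lambda_n\in[0,1),\qquad z=(S-\langle h,\theta\rangle)^2/\Lambda_n.$$
Then $n^{-1}+\|T-\theta\|^2=\Lambda_n(1-x+z)$. Moreover,
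$$\log(1-x+z)\le\log(1+z)-\frac x{1+z}\le-x+2\log(1+z)\le-x+2\sqrt z .$$
Since $T$ is $\mathfrak F_{m(n)}$-measurable,
$$U_{m(n)}\le U_n+\delta_n-Ex+2E\sqrt z.$$
By (A) and the Cauchy–Schwarz inequality, $(E\sqrt z)^2\le C_\eta\big(E(n\Lambda_n)^{-1}+\varepsilon_n\big)$. This tends to zero by (B), which proves (5).

Now write $U_n-U_{m(n)}$ as the sum of the increments $U_t-U_{t+1}$ over $n\le t<m(n)$. A given $t$ occurs only for $t/(1+\eta)<n\le t$. The sum of $1/n$ over this range is at most $\eta+2/t$. Hence
$$\sum_{n\le N}\frac{U_n-U_{m(n)}}n\le\sum_{t\le2N}\Big(\eta+\frac2t\Big)(U_t-U_{t+1})\le(\eta+o(1))\log N .$$
As $\eta$ is arbitrary, (5) yields
$$\sum_{n\le N}\frac{\delta_n}n=o(\log N)\quad\Longrightarrow\quad\sum_{n\le N}\frac{G_n}n=o(\log N).\tag{6}$$
In that case each set $\{n:G_n>1/j\}$ has logarithmic density zero. A diagonal argument gives a set $\mathcal N$ of logarithmic density one along which $G_n\to0$.

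Apply this to $b_n=\hat\theta_n$. For a fixed bounded operator $Q_0$, take $h$ proportional to $Q_0(T_n-\hat\theta_n)$. By (B), $\Lambda_n/\|\hat\theta_n-\theta\|^2\to1$ in probability. So along $\mathcal N$,
$$\langle Q_0(T_n-\hat\theta_n),\hat\theta_n-\theta\rangle=o_P\big(\|T_n-\hat\theta_n\|\,\|\hat\theta_n-\theta\|\big).$$
With probability at least $1-\varepsilon$, the operator $Q(\theta)$ is within $\varepsilon$ of one of finitely many fixed operators. The same relation therefore holds for $Q(\theta)$, and expanding the square gives (4).

Statement 1 follows from (4); for the "only if" part, use $\hat\theta_n$ as a competitor of $T_n$. Statement 2 follows because $\sup_x[f(x)-f((1-\varepsilon)x)]\to0$ as $\varepsilon\to0$. Statement 3 is Fatou's lemma along $\mathcal N$. For statement 4, convergence in probability survives an absolutely continuous change of prior, and a countable mixture of priors satisfying (B) satisfies (B). ∎

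The estimator in this proof is, up to a vanishing error, the Bayes rule for a logarithmic loss. In the first two examples a more familiar rule will do.

**Theorem 2.** *For i.i.d. observations, assume (3) and (B). Then Theorem 1 holds with $\hat\theta_n=E(\theta\mid\mathfrak F_n)$.*

This does not follow from the fact that the posterior mean minimizes mean squared error. That mean can be dominated by events of vanishing probability, whereas (4) concerns the error actually made.

By (5), we can take $\mathcal N$ to be all integers in Theorem 1 if $e^{U_n}$ is regularly varying. In general we cannot.

**Theorem 3.** *Let $Z_t=\theta+\xi_t$, where all coordinates of all $\xi_t$ are independent standard normal. There are a bounded $\Theta$, a product prior satisfying (B), and a sequence $n_j\to\infty$ along which no estimator is efficient.*

The proofs of Theorems 2 and 3 are in the Appendix.

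## 3. Order Estimation

We now find the efficient error in the autoregression (1) and compare the usual procedures with it.

Call $\theta$ **stable** if $a(z)$ is continuous and has no zeros on the closed unit disc, and is Hölder continuous of some order on the circle. Let
$$g(\lambda)=|a(e^{i\lambda})|^{-2},$$
and let $R=R(\theta)$ be the Toeplitz operator with symbol $g$. Integrals of functions of $\lambda$ are averages over $[-\pi,\pi]$. The loss $\|T-\theta\|_R^2$ is that of Shibata (1980). It is the excess mean squared error when $T$ is used to forecast an independent stationary realization.

Let $\Pi_0$ make the $\theta_k$ independent $N(0,v_k)$. We assume that $v_k>0$ is nonincreasing and that, for some $\gamma\in(1,\infty]$,
$$v_{\lfloor xk\rfloor}/v_k\to x^{-\gamma}\qquad\text{for every }x>1.\tag{7}$$
Here $x^{-\infty}=0$. Thus $v_k=k^{-\gamma}$ has exponent $\gamma$, while exponential and stretched exponential decay have $\gamma=\infty$.

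Under $\Pi_0$, the function $a$ is almost surely Hölder continuous on the circle, by Kolmogorov's criterion. Also $\sup|a-1|<1$ with positive probability. So we may let $\Pi$ be $\Pi_0$ conditioned on stability, and this is the prior throughout the section. For $v_k=k^{-\gamma}$, the condition of He and Ploberger is $\gamma>16$, while $\gamma>1$ is exactly the condition for $\theta\in\ell^2$.

Let $y=(y_1,\dots,y_n)'$, and let $X$ be the matrix with entries $X_{tk}=y_{t-k}$. Put $A=X'X$ and $C=\operatorname{diag}(1/v_k)$. The shrunken estimator is
$$\mu_n=(A+C)^{-1}X'y .$$
With $d=d_n=\max\{k:nv_k\ge1\}$, define
$$r_n(\theta)=\frac{d_n}n\cdot\frac{\pi/\gamma}{\sin(\pi/\gamma)}\int g^{1/\gamma}.$$
For $\gamma=\infty$ this means $r_n=d_n/n$.

**Theorem 4.** *As $n\to\infty$ through all integers, $\|\mu_n-\theta\|_R^2/r_n(\theta)\to1$, and for every estimator $T_n$,*
$$\frac{\|T_n-\theta\|_R^2}{r_n(\theta)+\|T_n-\mu_n\|_R^2}\to1 .$$
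*Both limits hold in probability, and $\mu_n$ is efficient along all integers. If $\gamma<\infty$, both limits hold almost surely. In that case every estimator satisfies, for $\Pi$-almost every $\theta$,*
$$\liminf_n\ \|T_n-\theta\|_R^2/r_n(\theta)\ge1\qquad P_\theta\text{-almost surely}.$$

So for finite $\gamma$ the bound cannot be beaten even along a subsequence that depends on the data and the parameter.

Let $K=\lfloor n/(\log n)^3\rfloor$. For $0\le k\le K$, let $\hat\theta(k)$ be the least squares sieve estimator with $k$ lags, and let $\mathrm{RSS}_k$ be its residual sum of squares. Let $\hat k_p$ be the smallest minimizer of $\mathrm{RSS}_k+pk$. The order chosen by AIC is $\hat k_2$.

**Theorem 5.** *All limits below are in probability.*

1. *If $\gamma=\infty$, then $\|\hat\theta(\hat k_2)-\theta\|_R^2/r_n\to1$. Hence AIC is efficient among all estimators.*
2. *If $\gamma<\infty$, then $\hat k_p/d_n\to\big(\int g/(p-1)\big)^{1/\gamma}$ for every $p>1$, and*
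$$\frac{r_n(\theta)}{\|\hat\theta(\hat k_2)-\theta\|_R^2}\to\Big(1-\frac1\gamma\Big)\frac{\pi/\gamma}{\sin(\pi/\gamma)}\,J(\theta),\qquad J(\theta)=\frac{\int g^{1/\gamma}}{(\int g)^{1/\gamma}}.\tag{8}$$
*The limit is the same for the order $k\le K$ that minimizes the realized loss.*
3. *If $\gamma<\infty$ and $w$ ranges over all probability vectors on $\{0,\dots,K\}$, then*
$$\frac{r_n(\theta)}{\min_w\|\sum_kw_k\hat\theta(k)-\theta\|_R^2}\to J(\theta).$$

The factor in front of $J$ in (8) is less than one. It is the familiar price of truncating instead of shrinking, and averaging recovers it.

The factor $J$ is not recovered by any convex average, even with weights that depend on the true parameter. By Jensen's inequality, $J(\theta)<1$ unless $\theta=0$. The reason for this loss is that the efficient estimator uses about $d_ng(\lambda)^{1/\gamma}$ lags at frequency $\lambda$. Selection and averaging use the same number of lags at all frequencies.

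As an illustration take $\gamma=2$, the rate of decay in the prior of Litterman (1986). If $a(z)$ is close to $1-0.9z$, the best model average has efficiency about $0.63$, and AIC about $0.50$.

For $a(z)=1-\rho z$, the function $g/\int g$ is the Poisson kernel, so $J\to0$ as $\rho\uparrow1$ for every finite $\gamma$. Every uniform neighbourhood of such a polynomial has positive prior probability. Both efficiencies are therefore arbitrarily small with positive probability.

The estimator $\mu_n$ needs the $v_k$, but two information criteria can replace them. Put
$$\hat\gamma=\frac{\log2}{\log(\hat k_2/\hat k_3)},\qquad\tilde\theta_n=\arg\min_b\Big\{\|y-Xb\|^2+\|y\|^2\sum_k\Big(\frac k{\hat k_2}\Big)^{\hat\gamma}b_k^2\Big\}.$$
If $\hat k_3=0$ or $\hat k_3=\hat k_2$, let $\tilde\theta_n=\hat\theta(\hat k_2)$.

**Theorem 6.** *For every sequence $v_k$ as above with $\gamma<\infty$, we have $\hat\gamma\to\gamma$ and $\|\tilde\theta_n-\theta\|_R^2/r_n(\theta)\to1$ in probability. Thus $\tilde\theta_n$ is efficient under all these priors.*

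The proofs are in the Appendix.

## 4. Concluding Remarks

Under (A), every infinite-dimensional prior determines an essentially unique best estimator along most sample sizes. For autoregressions under (7), AIC is that estimator exactly when $\gamma=\infty$. Otherwise it is inefficient, but it still supplies the tuning constant of an efficient estimator.

The theory has limits. The weightings in Theorem 1 are invertible, so it says nothing about a single functional such as a long-run variance. Efficiency is relative to a class of null sets, and mutually singular priors can give different bounds. In particular, the factor $J$ belongs to priors that make the autoregressive coefficients independent.

Section 3 assumes Gaussian innovations of known variance and zero initial values. We have not treated forecasts of the observed realization itself, or roots on the unit circle.

## 5. References

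Barron, A. and N. Hengartner (1998): Information theory and superefficiency. *Annals of Statistics* 26, 1800–1825.

Bingham, N.H., C.M. Goldie and J.L. Teugels (1987): *Regular Variation*. Cambridge University Press.

Boucheron, S., G. Lugosi and P. Massart (2013): *Concentration Inequalities*. Oxford University Press.

Brown, L.D., M.G. Low and L.H. Zhao (1997): Superefficiency in nonparametric function estimation. *Annals of Statistics* 25, 2607–2625.

Cox, D.D. (1993): An analysis of Bayesian inference for nonparametric regression. *Annals of Statistics* 21, 903–923.

Cui, G. and Y. Yang (2026): Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.

Dubins, L.E. and L.J. Savage (1965): A Tchebycheff-like inequality for stochastic processes. *Proceedings of the National Academy of Sciences* 53, 274–275.

Efromovich, S. (1998): Data-driven efficient estimation of the spectral density. *Journal of the American Statistical Association* 93, 762–769.

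Eldan, R. (2020): Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176, 737–755.

Freedman, D. (1999): On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Annals of Statistics* 27, 1119–1140.

Hansen, B.E. (2007): Least squares model averaging. *Econometrica* 75, 1175–1189.

He, J. and W. Ploberger: Optimal estimation when the parameter space is of infinite dimension. Washington University in St. Louis.

He, J. and W. Ploberger (2016): Prior free Bayesian forecasting through frequentist's procedures. Manuscript, as described in the preceding paper.

Ing, C.-K. and C.-Z. Wei (2005): Order selection for same-realization predictions in autoregressive processes. *Annals of Statistics* 33, 2423–2474.

Kac, M., W.L. Murdock and G. Szegő (1953): On the eigen-values of certain Hermitian forms. *Journal of Rational Mechanics and Analysis* 2, 767–800.

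Le Cam, L. (1953): On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1, 277–330.

Litterman, R.B. (1986): Forecasting with Bayesian vector autoregressions: five years of experience. *Journal of Business and Economic Statistics* 4, 25–38.

Montanari, A. (2008): Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19, 385–403.

Peng, J. and Y. Yang (2022): On improvability of model selection by model averaging. *Journal of Econometrics* 229, 246–262.

Pinsker, M.S. (1980): Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16, 120–133.

Ploberger, W. and P.C.B. Phillips (2003): Empirical limits for time series econometric models. *Econometrica* 71, 627–673.

Rissanen, J. (1986): Stochastic complexity and modeling. *Annals of Statistics* 14, 1080–1100.

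Shibata, R. (1980): Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Annals of Statistics* 8, 147–164.

van der Vaart, A.W. (1998): *Asymptotic Statistics*. Cambridge University Press.

## 6. Appendix: Proofs

The letter $c$ denotes constants that may change from line to line. We use two standard inequalities.

First, let $\xi$ be standard normal and $D$ symmetric. Then (Boucheron, Lugosi and Massart (2013), Chapter 2)
$$P\big(|\xi'D\xi-\operatorname{tr}D|>2\|D\|_F\sqrt t+2\|D\|t\big)\le2e^{-t}.\tag{9}$$

Second, a square integrable martingale $M$ starting at zero, with predictable quadratic variation $\langle M\rangle$, satisfies (Dubins and Savage (1965))
$$P\big(M_t\ge\alpha\langle M\rangle_t+\beta\text{ for some }t\big)\le1/(1+\alpha\beta)\qquad(\alpha,\beta>0).\tag{10}$$

### Proof of Theorem 2

By (3), $\|\theta\|^2\le\kappa$. Write $\bar\theta_t=E(\theta\mid\mathfrak F_t)$, and let $\delta_t\ge0$ be its excess logarithmic risk, as in the proof of Theorem 1. By (6) and the argument following it, it suffices to show that $\sum_{t\le N}\delta_t/t=o(\log N)$.

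Fix $\eta$ and $s$, and let $W=\{s,\dots,m(s)-1\}$. Let $b$ attain $U_s$ to within $1/s$. By projecting on a ball we may assume $\|b\|^2\le\kappa$. Put $h_t=\bar\theta_t-b$ and $H=\sum_W\|h_t\|^2$, and define
$$M=\sum_{t\in W}\big(\psi(h_t,Z_{t+1})-\langle h_t,\theta\rangle\big),\qquad M'=\sum_{t\in W}\big(\psi(h_t,Z_{t+1})-\langle h_t,\bar\theta_t\rangle\big).$$
The first sum is a martingale for the filtration generated by $\theta$ and the data. The second is a martingale for the filtration of the data alone. Both have predictable variation at most $\kappa H$.

Sum the identity
$$\|b-\theta\|^2=\|\bar\theta_t-\theta\|^2+\|h_t\|^2+2\langle h_t,\theta-\bar\theta_t\rangle$$
over $W$. This gives
$$\sum_W\|\bar\theta_t-\theta\|^2=|W|\,\|b-\theta\|^2-H+2M-2M'\le|W|\,\|b-\theta\|^2+\Xi,$$
where $\Xi=(2M-H/2)_++(-2M'-H/2)_+$. By (10), $P(\Xi>x)\le32\kappa/x$.

Since the logarithm is concave and $|W|\ge\eta s$,
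$$\frac1{|W|}\sum_W(U_t+\delta_t)\le U_s+\frac1s+E\log\Big(1+\frac{\Xi}{\eta(1+s\|b-\theta\|^2)}\Big).$$
The last logarithm tends to zero in probability by (B). It is uniformly integrable by the tail bound on $\Xi$. Therefore
$$\sum_{t\in W}\frac{\delta_t}t\le\frac{|W|}s\big(U_s-U_{m(s)}+o(1)\big),\qquad\frac{|W|}s\to\eta.$$
Cover $\{1,\dots,N\}$ by $O(\log N)$ consecutive windows of this kind and add up. The result is $\sum_{t\le N}\delta_t/t\le(\eta+o(1))\log N$, and $\eta$ is arbitrary. ∎

### Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function. Put
$$n_j=2^{3^j},\qquad a_j=\sqrt{\log n_j},\qquad K_j=\lceil1/\Phi(-a_j)\rceil=O(a_j\sqrt{n_j}).$$
Divide the coordinates into finite blocks of sizes $K_j$ and one further infinite set. In block $j$, each coordinate equals $\pm a_j/\sqrt{n_j}$ with equal probabilities. The $i$th coordinate of the further set is uniform on $[-e^{-2^i},e^{-2^i}]$. All coordinates are independent.

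Block $j$ has squared norm $O(a_j^3n_j^{-1/2})$, so the support is bounded and (3) holds. The uniform coordinates give (B).

At time $n_j$, the coordinates outside block $j$ can be estimated with total squared error $o_P(a_j^2/n_j)$. Indeed, the signs in earlier blocks are all recovered with probability tending to one. Later blocks have total squared norm $o(1/n_j)$. The uniform coordinates cost $\sum_i\min(e^{-2^{i+1}},1/n_j)=O(\log\log n_j/n_j)$.

Complete this estimate in two ways. In block $j$, the estimator $T^0$ uses $\pm a_j/\sqrt{n_j}$ according to the signs of the sample means $\bar Z_i$. The estimator $T^1$ does the same, but reverses the sign belonging to the smallest $|\bar Z_i|$. Let $F_0$ and $F_1$ be the disjoint events that $T^0$, respectively $T^1$, is exactly right on block $j$.

In that block the variables $Y_i=a_j\sqrt{n_j}\operatorname{sign}(\theta_i)\bar Z_i$ are i.i.d., and
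$$K_jP(Y_i\le x)=K_j\Phi(-a_j+x/a_j)\to e^x.$$
The event $F_1$ occurs if one $Y_i$ lies in $(-1,0)$ and all the others exceed $1$. Hence $\liminf P(F_1)\ge(1-e^{-1})e^{-e}>0$.

An estimator efficient along $n_j$ would have error $o_P(a_j/\sqrt{n_j})$ on $F_0\cup F_1$. It would then recover all signs of block $j$ with probability at least $P(F_0)+P(F_1)-o(1)$. This is impossible, because $T^0$ is the posterior mode on that block and so no rule succeeds with probability above $P(F_0)$. ∎

### The design matrix of the autoregression

A subscript $K$ denotes restriction to the first $K$ coordinates. We write $\theta_{>k}$ for $\theta$ with its first $k$ coordinates set to zero.

**Lemma 1.** *If $\theta$ is stable, then for large $n$, with $P_\theta$-probability at least $1-cn^{-2}$,*
$$\|A\|\le cn\log n,\qquad\|A_K/n-R_K\|\le c/\log n .$$
*The bounds are uniform on the set (2).*

**Proof.** Let $1/a(z)=\sum\beta_jz^j$. The vector $y$ is obtained from $u$ by a triangular Toeplitz matrix of norm at most $\sup|1/a|$. Put $Y(\lambda)=\sum_{t\le n}y_te^{it\lambda}$, and let $Y_*$ be the same sum over $n-K<t\le n$.

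By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $n$ is at most twice its maximum over a grid of $O(n)$ points. Gaussian tail bounds then give, with the stated probability,
$$\sup|Y|^2\le cn\log n,\qquad\sup|Y_*|^2\le cK\log n.$$

Write $h(\lambda)=\sum h_ke^{ik\lambda}$. The vector $Xh$ consists of the first $n$ Fourier coefficients of $hY$. This proves the bound on $\|A\|$.

Now let $h$ be a unit vector supported on $1,\dots,K$. The remaining coefficients of $hY$ are coefficients of $hY_*$, so
$$h'Ah=\int|h|^2|Y|^2+O(K\log n).$$
Only frequencies $|j|<K$ of $|Y|^2-E_\theta|Y|^2$ contribute to this integral. Their sum at $\lambda$ is $y'D_\lambda y-E_\theta y'D_\lambda y$, where
$$(D_\lambda)_{st}=\cos((s-t)\lambda)\,1\{|s-t|<K\}.$$
We have $\|D_\lambda\|\le2K$ and $\|D_\lambda\|_F^2\le2Kn$. By (9) and the grid argument, this sum is uniformly $O(\sqrt{Kn\log n})=O(n/\log n)$, again with the stated probability.

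Finally,
$$E_\theta|Y(\lambda)|^2=\sum_{s=0}^{n-1}\Big|\sum_{j\le s}\beta_je^{ij\lambda}\Big|^2 .$$
The Fourier series of a Hölder function converges uniformly at a polynomial rate. So $E_\theta|Y|^2/n$ converges uniformly to $g$ at a polynomial rate, which completes the second bound.

On the set (2), $\sum k^{\delta/4}|\theta_k|$ is bounded by the Cauchy–Schwarz inequality. Hence $a$ and $1/a$ are uniformly Hölder there. ∎

**Verification of (A) for (1), (2).** Constants may depend on $\eta$. Let $\Delta=m(n)-n$. Let $\tilde y$, $\tilde u$ and $\tilde X$ contain the observations, the innovations and the first $K$ lags at times $n<t\le m(n)$. Put $\tilde A=\tilde X'\tilde X$.

Set $w=(A_K/n)^{-1}h_K$ if the smallest eigenvalue of $A_K/n$ is at least $\frac12\inf_\Theta\min g$, and $w=0$ otherwise. Then $w$ is bounded and $\mathfrak F_n$-measurable. Define
$$S_0=h_K'b_K+w'\tilde X'(\tilde y-\tilde Xb_K)/\Delta .$$
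Let $\rho=\tilde y-\tilde X\theta_K-\tilde u$ be the contribution of the lags beyond $K$. Then
$$S_0-\langle h,\theta\rangle=\frac{w'\tilde X'\tilde u}\Delta+\Big(\frac{\tilde Aw}\Delta-h_K\Big)'(\theta-b)_K+\frac{w'\tilde X'\rho}\Delta-\langle h,\theta_{>K}\rangle .$$

Apply Lemma 1 at times $n$ and $m(n)$. Outside an event of probability $O(n^{-2})$, the second term is $O(\|b-\theta\|/\log n)$. Outside the same event, the last two terms are $O(\sqrt{\log n}\,\|\theta_{>K}\|)=o(n^{-1/2})$.

The first term is a martingale sum, with second moment at most $cE_\theta\|\tilde A\|/\Delta^2$. This is $O(1/n)$: use Lemma 1, and on the exceptional event use $E_\theta(\operatorname{tr}\tilde A)^2=O(n^4)$ with the Cauchy–Schwarz inequality.

Let $S$ be $S_0$ truncated to $[-\sqrt M,\sqrt M]$. Truncation does not increase the error, and it bounds the error on the exceptional event. Thus (A) holds with $\varepsilon_n=(\log n)^{-2}$. ∎

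### Proof of Theorem 4

We first collect some consequences of (7); see Bingham, Goldie and Teugels (1987), Sections 1.5 and 2.4. We have $d\to\infty$ and $d=n^{1/\gamma+o(1)}$. Also $1/v_K\ge n^{1+\delta}$ for some $\delta>0$ and all large $n$.

For finite $\gamma$, locally uniformly in $x>0$,
$$nv_{\lfloor xd\rfloor}\to x^{-\gamma},\qquad\frac nd\sum_{k>xd}v_k\to\frac{x^{1-\gamma}}{\gamma-1}.\tag{11}$$
For $\gamma=\infty$, both limits are $\infty$ when $x<1$ and $0$ when $x>1$.

Almost surely $\theta_k^2=O(v_k\log k)$. Since $2-\gamma<1/\gamma$, it follows that almost surely
$$n\log n\,\|\theta_{>K}\|^2=o(d).\tag{12}$$

*Step 1: the posterior covariance.* Let $\theta$ be stable, and write $h=h_K+h_{>K}$. By Lemma 1, almost surely for large $n$ and all $h$,
$$|h'(A-nR)h|\le\frac{cn}{\log n}\|h_K\|^2+cn(\log n)^3\|h_{>K}\|^2=o(1)\,h'(nR+C)h.\tag{13}$$
So $V=(A+C)^{-1}$ lies between $(1\pm o(1))(nR+C)^{-1}$ in the order of quadratic forms. In particular $\|V\|=O(1/n)$.

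*Step 2: its trace.* This is a calculation of the type of Kac, Murdock and Szegő (1953). With $D=\operatorname{diag}(nv_k)$ and $f(x)=x/(1+x)$,
$$n\operatorname{tr}R(nR+C)^{-1}=\operatorname{tr}f(R^{1/2}DR^{1/2}).$$
Deleting the entries $k\le\alpha d$ of $D$ changes the right side by at most $\alpha d$, by interlacing. Deleting the entries $k>\beta d$ changes it by at most $\|R\|\sum_{k>\beta d}nv_k$, because $f$ is increasing and 1-Lipschitz.

Let $\gamma<\infty$, and let $D_0$ be what remains after both deletions. Its rank is at most $\beta d$, and its nonzero entries are $(k/d)^{-\gamma}+o(1)$. For each integer $j\ge1$,
$$\frac1d\operatorname{tr}(RD_0)^j\to\int g^j\cdot\int_\alpha^\beta x^{-j\gamma}dx .$$
If $g$ is a trigonometric polynomial, this holds because $R$ is banded and the entries of $D_0$ vary slowly. The general case follows by uniform approximation of $g$.

Approximate $f$ uniformly by polynomials without constant term, and then let $\alpha\to0$ and $\beta\to\infty$. We obtain
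$$\frac nd\operatorname{tr}R(nR+C)^{-1}\to\int\!\!\int_0^\infty\frac{g}{g+x^\gamma}\,dx=\frac{\pi/\gamma}{\sin(\pi/\gamma)}\int g^{1/\gamma}.$$

For $\gamma=\infty$ the limit is $1$. The upper bound follows by taking $\alpha=\beta>1$. For the lower bound, when $\alpha<1$ at least $\lfloor\alpha d\rfloor$ eigenvalues of $R^{1/2}DR^{1/2}$ are at least $(\min g)\,nv_{\lfloor\alpha d\rfloor}$, which tends to infinity.

In both cases $\operatorname{tr}RV\sim r_n(\theta)$, and $\operatorname{tr}V$ is of exact order $d/n$.

*Step 3: concentration.* The likelihood is proportional to $\exp(-\|y-X\theta\|^2/2)$. So under $\Pi_0$, the error $e=\theta-\mu_n$ is exactly $N(0,V)$ given $\mathfrak F_n$.

Fix a bounded symmetric $Q_0$ and an $\mathfrak F_n$-measurable unit vector $h$. Use (9) and the normal tail bound with $t=\sqrt d$. Outside an event of probability $4e^{-\sqrt d}$,
$$|e'Q_0e-\operatorname{tr}Q_0V|\le2\|Q_0\|\big(\sqrt{t\|V\|\operatorname{tr}V}+t\|V\|\big),\qquad\langle h,e\rangle^2\le2t\|V\|.$$
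Conditioning on stability multiplies the exceptional probability by at most a constant. By Steps 1 and 2, both right sides are then $o(d/n)$. The exceptional probabilities tend to zero, and they are summable if $\gamma<\infty$.

Let $Q_0$ run through a countable set that contains the identity and is dense among Toeplitz operators with continuous positive even symbols. Take $h$ proportional to $Q_0(T_n-\mu_n)$. Approximating $R$ by such operators gives
$$e'Re\sim r_n,\qquad\langle R(T_n-\mu_n),e\rangle=o\big(\|T_n-\mu_n\|\sqrt{r_n}\big).$$
These hold in probability, and almost surely if $\gamma<\infty$. Expanding the square proves the two limits. The case $Q_0=I$ gives efficiency, and Fubini's theorem gives the last statement. ∎

### Proof of Theorem 5

Let $P_k$ be the projection in $\mathbb R^n$ on the first $k$ columns of $X$. Put
$$N_k=\|P_ku\|^2,\qquad B_k=\|(I-P_k)X\theta\|^2,\qquad L_k=u'(I-P_k)X\theta .$$

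**Lemma 2.** *Uniformly in $k\le K$,*
$$N_k=k+o_P(k+d),\qquad L_k=o_P(k+B_k+d).$$
*For finite $\gamma$ and $x>0$, we have $B_{\lfloor xd\rfloor}/d\to x^{1-\gamma}\int g/(\gamma-1)$ in probability. For $\gamma=\infty$ the limit is $\infty$ when $x<1$ and $0$ when $x>1$.*

**Proof.** Fix a stable $\theta$ satisfying (12). By Lemma 1, $\|X\theta_{>K}\|^2=o_P(d)$. This quantity is the predictable variation of the martingale sum $u'X\theta_{>K}$, which is therefore $o_P(\sqrt d)$. Also $|u'P_kX\theta_{>K}|\le\sqrt{N_k}\,o_P(\sqrt d)$. So we may replace $X\theta$ by $X_K\theta_K$ in $B_k$ and $L_k$.

Choose an upper triangular $\Gamma$ with $\Gamma'R_K\Gamma=I$, and put
$$Z=X_K\Gamma/\sqrt n,\qquad\phi=\sqrt n\,\Gamma^{-1}\theta_K,\qquad s=Z'u,\qquad b_k=\sum_{i>k}\phi_i^2 .$$
The matrices $Z$ and $X_K$ have the same nested column spaces. With probability tending to one, $\|Z'Z-I\|\le\epsilon$, where $\epsilon=c/\log n$. On this event, uniformly in $k$,
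$$N_k=(1+O(\epsilon))\sum_{i\le k}s_i^2,\qquad B_k=(1+O(\epsilon))b_k,\qquad L_k=\sum_{i>k}\phi_is_i+O(\epsilon\sqrt{N_kb_k}).\tag{14}$$

We make $s$ Gaussian by the standard device of completing its predictable variation. The rows $z_t'$ of $Z$ are predictable. Let $\tau$ be the largest $t\le n$ for which $\Sigma_t=\sum_{i\le t}z_iz_i'\le(1+\epsilon)I$. The event $\{\tau\ge t\}$ is known at time $t-1$.

Let $\zeta$ be an independent standard normal vector, and put $\omega=((1+\epsilon)I-\Sigma_\tau)^{1/2}\zeta$. For every fixed vector $q$, successive conditioning gives
$$E_\theta\exp\Big(iq'\sum_{t\le\tau}z_tu_t+\tfrac12q'\Sigma_\tau q\Big)=1 .$$
Hence $\sum_{t\le\tau}z_tu_t+\omega=\sqrt{1+\epsilon}\,\xi$, where $\xi$ is exactly standard normal. On the event $\|Z'Z-I\|\le\epsilon$ we have $\tau=n$, and so $s=\sqrt{1+\epsilon}\,\xi-\omega$. On that event $\omega$ is, given the data, centred Gaussian with covariance at most $2\epsilon I$.

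In probability,
$$\max_k\frac{|\sum_{i\le k}\xi_i^2-k|}{k+d}\to0,\qquad\max_k\frac{|\sum_{i>k}\phi_i\xi_i|}{b_k+d}\to0 .$$
The first limit is the strong law of large numbers. The second holds because the sums form a Brownian motion observed at the times $b_k$.

The two maps
$$\omega\mapsto\max_k\Big(\frac{\sum_{i\le k}\omega_i^2}{k+d}\Big)^{1/2},\qquad\omega\mapsto\max_k\frac{|\sum_{i>k}\phi_i\omega_i|}{b_k+d}$$
are seminorms. By Anderson's lemma their values at $\omega$ are stochastically no larger than their values at $\sqrt{2\epsilon}\,\xi$, so they tend to zero. Together with (14), this proves the first two claims.

It remains to evaluate $b_k$. By (12), $\sqrt{b_k}$ differs by $o(\sqrt d)$ from $\sqrt n$ times the $R$-distance between $\theta$ and the span of the first $k$ coordinates.

Let $\gamma<\infty$ and $t_k=\sum_{j>k}v_j$, so that $v_k/t_k=O(1/k)$. By (9) and the Borel–Cantelli lemma, almost surely for each fixed $l\ge0$,
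$$\frac1{t_k}\sum_{j>k}\theta_j\theta_{j+l}\to1\{l=0\},\qquad\frac{\theta_{k+l}^2}{t_k}\to0 .$$
Approximate $R$ in operator norm by banded Toeplitz operators. It follows that $\|\theta_{>k}\|_R^2\sim t_k\int g$, and that the first $k$ coordinates of $R\theta_{>k}$ have squared norm $o(t_k)$. The squared distance is therefore asymptotic to $t_k\int g$, and (11) gives the limit.

For $\gamma=\infty$, the squared distance lies between $(\min g)\|\theta_{>k}\|^2$ and $(\max g)\|\theta_{>k}\|^2$. For $x>1$, use (11) and Markov's inequality. For $x<1$, use (11) and the law of large numbers on the coordinates between $xd$ and $(1+x)d/2$. ∎

We now prove the theorem. By Lemma 1 and (12), uniformly over $T$ supported on $1,\dots,K$,
$$\sqrt n\,\|T-\theta\|_R=(1+o_P(1))\|X(T-\theta)\|+o_P(\sqrt d).$$
So it suffices to study $\|X(T-\theta)\|^2$. For the sieve estimator of order $k$, this equals $N_k+B_k$. Furthermore,
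$$\mathrm{RSS}_k+pk-\|u\|^2=pk-N_k+B_k+2L_k=(p-1)k+B_k+o_P(k+B_k+d).\tag{15}$$
Taking $p=2$ shows that $n$ times the loss of AIC is $(1+o_P(1))\min_k(k+B_k)+o_P(d)$. The same is true of the best order.

*The case $\gamma=\infty$.* Since $B_k$ decreases in $k$, Lemma 2 gives $\min_k(k+B_k)/d\to1$. By Theorem 4, AIC is then asymptotically equivalent to $\mu_n$. This proves statement 1.

*Selection for finite $\gamma$.* Write $\bar g=\int g$. By monotonicity of $B_k$, the function $((p-1)k+B_k)/d$ at $k=\lfloor xd\rfloor$ converges locally uniformly to
$$(p-1)x+\bar g\,\frac{x^{1-\gamma}}{\gamma-1}.$$
It is also uniformly large for $x$ near $0$ or $\infty$. The limit has the unique minimizer $(\bar g/(p-1))^{1/\gamma}$, so (15) gives the limit of $\hat k_p/d$. For $p=2$ the minimum value is $\bar g^{1/\gamma}\gamma/(\gamma-1)$. This proves statement 2.

*Averaging for finite $\gamma$.* Let $q_1,\dots,q_K$ be the Gram–Schmidt orthonormalization of the columns of $X_K$. Put $e_i=q_i'u$, $\nu_i=q_i'X\theta$ and $W_i=\sum_{k\ge i}w_k$. As $w$ varies, $(W_i)$ runs through all nonincreasing sequences in $[0,1]$. We have
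$$\Big\|X\Big(\sum_kw_k\hat\theta(k)-\theta\Big)\Big\|^2=\sum_{i\le K}\big(W_ie_i-(1-W_i)\nu_i\big)^2+B_K .$$

Consider the range $\alpha d<i\le\beta d$. The partial sums of $e_i^2$, $\nu_i^2$ and $e_i\nu_i$ are increments of $N_k$, $-B_k$ and $-L_k$. After division by $d$, Lemma 2 shows that they converge uniformly to the integrals of $1$, $\bar gx^{-\gamma}$ and $0$.

The sequences $W_i^2$, $(1-W_i)^2$ and $W_i(1-W_i)$ have total variation at most one. By summation by parts, the contribution of this range, divided by $d$, is therefore
$$\int_\alpha^\beta\big(W_{\lceil xd\rceil}^2+(1-W_{\lceil xd\rceil})^2\,\bar gx^{-\gamma}\big)dx+o_P(1),$$
uniformly in $w$.

The integrand is at least $\bar g/(\bar g+x^\gamma)$, with equality when the weight has that same value. This gives a lower bound. For the upper bound, use these weights in the range, weight $1$ below it and weight $0$ above it. The terms outside the range then add $\alpha+\bar g\beta^{1-\gamma}/(\gamma-1)+o_P(1)$.

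Let $\alpha\to0$ and $\beta\to\infty$. The minimum over $w$, divided by $d$, converges to
$$\int_0^\infty\frac{\bar g}{\bar g+x^\gamma}dx=\bar g^{1/\gamma}\frac{\pi/\gamma}{\sin(\pi/\gamma)} .$$
This proves statement 3. ∎

### Proof of Theorem 6

By Theorem 5, $\hat k_2/\hat k_3\to2^{1/\gamma}$, so $\hat\gamma\to\gamma$. By Lemma 1, $\|y\|^2/n\to\int g$.

Write $C_k=1/v_k$ and $\hat C_k=\|y\|^2(k/\hat k_2)^{\hat\gamma}$, and let $\hat C=\operatorname{diag}(\hat C_k)$. With $x=k/d$, both $C_k/n$ and $\hat C_k/n$ equal $x^\gamma+o_P(1)$, uniformly for $x$ in compact subsets of $(0,\infty)$.

The ratio $K/d$ grows like a positive power of $n$. So the argument for (13) also gives $A+\hat C=(1+o_P(1))(nR+\hat C)$ as quadratic forms. Write $\mu$ for $\mu_n$ and $\mu(k)$ for its $k$th coordinate. From $\tilde\theta_n-\mu=(A+\hat C)^{-1}(C-\hat C)\mu$ we obtain
$$n\|\tilde\theta_n-\mu\|^2\le O_P(1)\sum_k\rho_k\,\mu(k)^2,\qquad\rho_k=\frac{(C_k-\hat C_k)^2}{n+\hat C_k}.$$
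By Theorem 4, it suffices to show that this sum is $o_P(d)$.

Fix $0<\delta<(\gamma-1)/3$ and $M>1$. Let $F$ be the event that $|\hat\gamma-\gamma|\le\delta$ and that $\|y\|^2/n$ and $\hat k_2/d$ lie in $[1/M,M]$. By choosing $M$ large, we can make $\liminf P(F)$ as close to one as we wish.

To bound $\mu(k)$ on $F$, work under $\Pi_0$. Stop the observations at the first $t$ with $y_1^2+\dots+y_t^2>Mn$, or at $n$ if there is none. The design matrix at this time involves only earlier observations, so $A_{kk}\le Mn$. The posterior variance of $\theta_k$ is therefore at least
$$(Mn+1/v_k)^{-1}\ge v_k-Mnv_k^2.$$
The expected posterior variance and the second moment of the posterior mean add up to $v_k$. On $F$ the stopping time equals $n$. Hence, also under $\Pi$,
$$E\big[\mu(k)^21_F\big]\le c\min(v_k,\,Mnv_k^2).\tag{16}$$

Potter's bounds for regularly varying sequences place $C_k/n$ between constant multiples of the smaller and the larger of $x^{\gamma-\delta}$ and $x^{\gamma+\delta}$, for all $k$. On $F$ the same holds for $\hat C_k/n$. With constants depending on $M$, we split the sum into three ranges, where $\alpha<1<\beta$.

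- For $k\le\alpha d$, we have $\rho_k\le(C_k^2+\hat C_k^2)/n$. By (16), $E[\rho_k\mu(k)^21_F]\le cx^{\gamma-3\delta}\le c$. This range contributes at most $c\alpha d$ in expectation.
- For $k>\beta d$, we have $\rho_k\le C_k^2/\hat C_k+\hat C_k$. By (16), $E[\rho_k\mu(k)^21_F]\le cx^{-\gamma+3\delta}$. This range contributes at most $c\beta^{1-\gamma+3\delta}d$ in expectation.
- For $\alpha d<k\le\beta d$, we have $\max\rho_k=o_P(n)$. By (16), $\sum\mu(k)^21_F=O_P(d/n)$ over this range. It therefore contributes $o_P(d)$ on $F$.

Let $n\to\infty$, then $\alpha\to0$ and $\beta\to\infty$, and finally $M\to\infty$. The sum is $o_P(d)$, as required. ∎
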